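\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bP}{\overline{\Phi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\siw}{\sigma_{W,n}}
\newcommand{\Fp}{\mathcal{F}_p}

\title{Exact zones of Cram\'er type moderate deviations for trimmed means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T_n$ be the trimmed mean of $n$ i.i.d.\ observations from which the $k_n$ smallest and the $m_n$ largest are removed, where $1\le k_n,m_n=o(n)$. For each $p>2$ we find necessary and sufficient conditions on $k_n$, $m_n$ and $x_n$ under which the normal approximation to $T_n$ has vanishing relative error up to $x_n$ for every distribution with a finite $p$-th moment. The widest such zone is $O((n\log n)^{(p-2)/(4p-4)})$ if $p<4$, and the full Cram\'er zone $o(n^{1/6})$ if $p\ge4$. We solve the same problem for $T_n$ centered at the population mean. We also prove a non-asymptotic bound for an arbitrary distribution and apply it to heavy tails and to heavy trimming.
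\end{abstract}

\noindent{\bf Mathematics Subject Classification:} 60F10, 62G30, 60F05, 62E20, 62G35.

\section{Introduction and main results}
\label{intro}

Throughout, $X_1,X_2,\dots$ are independent random variables with a common nondegenerate distribution function $F$. We write $Q=F^{-1}$ for the left-continuous quantile function and $X_{1:n}\le\dots\le X_{n:n}$ for the ordered values of $X_1,\dots,X_n$. Given integers $k_n,m_n\ge1$ with $k_n+m_n<n$, put $\alpha_n=k_n/n$, $\beta_n=m_n/n$ and
\begin{equation}
T_n=\frac1n\sum_{i=k_n+1}^{n-m_n}X_{i:n}.
\end{equation}
The sequences $k_n$ and $m_n$ need not tend to infinity. The symbols $\wedge$ and $\vee$ stand for minimum and maximum.

The limit laws of $T_n$ were found by \cite{St} for fixed trimming proportions, and by \cite{CHM} and \cite{GP} for intermediate trimming. Berry--Esseen bounds and Edgeworth expansions in the latter case are due to \cite{GH}. For heavy trimming, where $\alpha_n$ and $\beta_n$ stay away from zero, the relative error of the normal approximation was studied by \cite{CVV} and \cite{G16b,G17}.

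For vanishing trimming proportions we know of two results on the relative error. \citet[Theorem~1.1]{G16} proved that it tends to zero up to $c\sqrt{\log n}$ if $\EE|X_1|^p<\infty$ and
\begin{equation}
\label{old}
p>c^2+2,\qquad \frac{k_n\wedge m_n}{\log n}\to\infty,\qquad
\alpha_n\vee\beta_n=O\bigl((\log n)^{-\gamma}\bigr),\quad \gamma>\frac{2p}{p-2}.
\end{equation}
This is the zone obtained by \cite{RS} for untrimmed sums; see also \cite{Am}. More recently, \citet[Theorem~1.2.1, Corollary~1.2.2]{OOR} showed that trimming produces zones of polynomial width. They center at $\EE X_1$, take $k_n=m_n=o(n^{(p-2)/(7p-8)})$, and reach deviations of order $\sqrt{k_n}$, that is, $o(n^{(p-2)/(14p-16)})$.

Here we determine exactly which zones a $p$-th moment guarantees, for every choice of vanishing trimming proportions.

Let $W_i=Q(\alpha_n)\vee(X_i\wedge Q(1-\beta_n))$ be the Winsorized observations. As in \cite{G16}, put
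\begin{equation}
\mu_n=\int_{\alpha_n}^{1-\beta_n}Q(u)\,du,\qquad \siw^2=\Var(W_1),\qquad
Z_n=\frac{\sqrt n\,(T_n-\mu_n)}{\siw}.
\end{equation}
Let $\bP=1-\Phi$ be the standard normal tail. We say that a statistic $S_n$ has a \emph{normal right tail up to $x_n$} if, for every $A>0$,
\begin{equation}
\label{md}
\PP(S_n>x)=\bP(x)(1+o(1))\quad\text{uniformly in } -A\le x\le x_n .
\end{equation}
It has a \emph{normal left tail up to $x_n$} if the same is true of $-S_n$. Let $\Fp$ be the class of nondegenerate $F$ with $\EE|X_1|^p<\infty$, and set
\begin{equation}
\Lambda_n(r)=(p-2)\log\frac nr+3p\log\log n-2p\log\Bigl(1+\frac{\log n}{r}\Bigr).
\end{equation}

\begin{theorem}
\label{t1}
Let $p>2$, $\alpha_n\vee\beta_n\to0$ and $x_n\ge1$. Then $Z_n$ has a normal right tail up to $x_n$ for every $F\in\Fp$ if and only if
\begin{gather}
x_n=o(n^{1/6}),\tag{C1}\label{C1}\\
x_n(\alpha_n\vee\beta_n)^{1/2-1/p}=O(1),\tag{C2}\label{C2}\\
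\limsup_{n\to\infty}\Bigl[\frac{x_n^2+2\log x_n}{m_n+1}-\Lambda_n(m_n+1)\Bigr]<\infty.\tag{C3}\label{C3}
\end{gather}
The same holds for the left tail, with $k_n$ in place of $m_n$ in \eqref{C3}.
\end{theorem}

All results of this section are proved in Section~\ref{proofs}.

The three conditions exclude three different obstructions. Condition \eqref{C1} makes skewness negligible. Condition \eqref{C2} controls the jumps that $Q$ may have near the trimming points. Condition \eqref{C3} ensures that it is less likely for large observations to survive the trimming and cause the deviation than for the deviation to arise in the Gaussian way. If $m_n\ge\log n$, it reads
\[
x_n^2\le m_n\bigl[(p-2)\log(n/m_n)+3p\log\log n+O(1)\bigr].
\]
When one of the conditions fails, we construct a single $F\in\Fp$, not depending on $n$, for which \eqref{md} fails. A particular $F$ may of course have a wider zone than the class as a whole.

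In the logarithmic zone, Theorem~\ref{t1} gives the sharp form of Gribkova's theorem.

\begin{corollary}
\label{c1}
Let $p>2$, $c>0$ and $\alpha_n\vee\beta_n\to0$. Both tails of $Z_n$ are normal up to $c\sqrt{\log n}$ for every $F\in\Fp$ if and only if
\[
c^2\le(p-2)\bigl((k_n\wedge m_n)+1\bigr)\ \text{ for all large } n,\qquad
\alpha_n\vee\beta_n=O\bigl((\log n)^{-p/(p-2)}\bigr).
\]
\end{corollary}

Thus all three requirements in \eqref{old} are relaxed. If $k_n\wedge m_n\to\infty$, however slowly, a single moment of order $p>2$ serves for all $c$. The critical value of $\gamma$ is halved, and it is attained.

We next consider other normalizations. Put $\sigma^2=\Var(X_1)$ and
\[
Z_n^*=\sqrt n\,(T_n-\EE X_1)/\sigma .
\]

\begin{theorem}
\label{t2}
Let $p>2$, $\alpha_n\vee\beta_n\to0$ and $x_n\ge1$.

{\rm(i)} If $F\in\Fp$ and \eqref{C1}--\eqref{C3} hold, the right tail of $Z_n$ remains normal up to $x_n$ when $\mu_n$ is replaced by $\EE T_n$, or $\siw$ is replaced by $\sigma$ or by $\sqrt{n\Var(T_n)}$, or both replacements are made.

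{\rm(ii)} The statistic $Z_n^*$ has a normal right tail up to $x_n$ for every $F\in\Fp$ if and only if \eqref{C1} and \eqref{C3} hold and
\begin{equation}
x_n\sqrt n\,(\alpha_n\vee\beta_n)^{1-1/p}=O(1).\tag{C4}\label{C4}
\end{equation}
Both assertions hold for the left tail, with $k_n$ in place of $m_n$ in \eqref{C3}.
\end{theorem}

Optimizing over the trimming gives the widest possible zones.

\begin{corollary}
\label{c2}
Let $p>2$ and $x_n\ge1$. There are sequences $k_n,m_n=o(n)$ for which both tails of $Z_n$ are normal up to $x_n$ for every $F\in\Fp$ if and only if
\begin{equation}
\label{best}
x_n=O\bigl((n\log n)^{\frac{p-2}{4p-4}}\bigr)\quad(2<p<4),\qquad\quad x_n=o(n^{1/6})\quad(p\ge4).
\end{equation}
For $Z_n^*$ the corresponding condition is
\begin{equation}
\label{best2}
x_n=O\bigl(n^{\frac{p-2}{6p-4}}(\log n)^{\frac{p-1}{3p-2}}\bigr).
\end{equation}
In both cases one may take $k_n=m_n=\lceil 3x_n^2/((p-2)\log n)\rceil$.
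\end{corollary}

\begin{remark}{\rm
\cite{OOR} use the translation equivariant version $T_n/(1-\alpha_n-\beta_n)$. The sufficiency in Theorem~\ref{t2}(ii) applies to it too, since one may then assume $\EE X_1=0$, and $x_n^2(\alpha_n+\beta_n)\to0$ by \eqref{C4}. The zone \eqref{best2} exceeds theirs by a power of $n$ for every $p>2$. For $p=4$ it is $O(n^{1/10}(\log n)^{3/10})$, against $o(n^{1/20})$. They also treat the Studentized statistic, which we do not consider.}
\end{remark}

Our method also gives a bound that needs no assumptions on $F$ or on the trimming proportions. For those $t$ for which the argument of $Q$ lies in $(0,1)$, let
\begin{align*}
\Psi_{1}(t)&=\frac{\sqrt{\alpha_n}}{\siw}\Bigl[Q\Bigl(\alpha_n+\frac{t\sqrt{k_n}}{n}\Bigr)-Q(\alpha_n)\Bigr],\\
\Psi_{2}(t)&=\frac{\sqrt{\beta_n}}{\siw}\Bigl[Q\Bigl(1-\beta_n+\frac{t\sqrt{m_n}}{n}\Bigr)-Q(1-\beta_n)\Bigr].
\end{align*}
Apart from a truncation of $t$, these are the functions in the normality criterion of \cite{CHM}. Put
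\begin{gather*}
a_1=\frac{\sqrt{\alpha_n}\,(\EE W_1-Q(\alpha_n))}{\siw},\qquad
a_2=\frac{\sqrt{\beta_n}\,(Q(1-\beta_n)-\EE W_1)}{\siw},\qquad \tau_j=1+a_jx,\\
\ell_n=\frac{\EE|W_1-\EE W_1|^3}{\siw^3\sqrt n},\qquad
\Delta_n(x,t_0)=(1+x)\max_{j=1,2}\ \sup_{|t|\le t_0}\frac{\tau_j^2|\Psi_j(t)|}{\tau_j+|t|}.
\end{gather*}
Note that $0\le a_j\le1$.

\begin{theorem}
\label{t3}
There are absolute constants $c_0,C>0$ with the following property. Let $\siw>0$, $x\ge0$ and $0<t_0\le\sqrt{k_n\wedge m_n}$. If $\delta:=(1+x)^3\ell_n+\Delta_n(x,t_0)\le c_0$, then
\[
\bigl|\PP(\pm Z_n>x)-\bP(x)\bigr|\le C\delta\,\bP(x)+2e^{-t_0^2/4}.
\]
\end{theorem}

\begin{corollary}
\label{c3}
{\rm(i)} Let $\alpha_n\vee\beta_n\to0$ and $\kappa_n=k_n\wedge m_n\to\infty$. Suppose that near $0$ and near $1$ the function $Q$ is locally absolutely continuous and $u(1-u)Q'(u)/(1+|Q(u)|)$ is essentially bounded. Then, for some $c>0$, uniformly in $0\le x\le c\kappa_n^{1/6}$,
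\[
\PP(\pm Z_n>x)=\bP(x)\bigl[1+O\bigl((1+x)^3\kappa_n^{-1/2}\bigr)\bigr].
\]

{\rm(ii)} Let $\alpha_n$, $\beta_n$ and $\siw$ be bounded away from zero, and let $x_n\to\infty$, $x_n=o(n^{1/6})$. If
\[
Q(v_n+2x_n/\sqrt n)-Q(v_n-2x_n/\sqrt n)=o(x_n^{-2})
\]
for $v_n=\alpha_n$ and for $v_n=1-\beta_n$, then both tails of $Z_n$ are normal up to $x_n$.
\end{corollary}

\begin{remark}{\rm
Part (i) covers the Cauchy law and all Student and Pareto laws. For $x_n=c\sqrt{\log n}$, part (ii) weakens the increment condition $O((\log n)^{-1-\eps})$ of \citet[Theorem~1.3]{G16} to $o(1/\log n)$. If $Q$ is H\"older of order $d\le1$ near the trimming points, it returns the zone $o(n^{d/(4+2d)})$ of \cite{G17}.}
\end{remark}

\section{On the approach}
\label{approach}

We start from the approximation of $T_n$ by a mean of Winsorized variables, as in \cite{GH} and \cite{G16}. In the latter paper the remainder is shown to be small outside an event of probability $o(\bP(x))$. This is more than is needed: the remainder matters only when the linear term is close to $x$. We therefore estimate the two jointly under Cram\'er's conjugate measure. Randomized concentration inequalities have been used for a similar purpose by \cite{CS} and \cite{SZ}.

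From now on we often omit the subscript $n$, and we write $s=\siw$, $\xi_1=Q(\alpha)$, $\xi_2=Q(1-\beta)$. The letters $C,c$ denote positive constants that may vary; in this section they are absolute. We take $X_i=Q(U_i)$, where the $U_i$ are independent and uniform on $(0,1)$.

Our estimates use only the monotonicity of $Q$, not its left continuity. Passing from $Q(u)$ to $-Q(1-u)$ and interchanging $k$ and $m$ therefore reduces the left tail to the right one. The counterexamples for $Z_n$ can be reflected as well, since they are continuous at $\alpha_n$ and $1-\beta_n$ for the values of $n$ that are used. So we treat only the right tail.

Put
\[
Y_i=\frac{W_i-\EE W_i}{s\sqrt n},\qquad L=\sum_{i=1}^nY_i .
\]
Then $n\EE Y_1^2=1$ and $\ell=n\EE|Y_1|^3\ge n^{-1/2}$. The extreme values of $Y_1$ are $-a_1/\sqrt k$ and $a_2/\sqrt m$, and each has probability at least $1/n$. Hence
\begin{equation}
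\label{Yb}
|Y_i|\le\ell^{1/3},\qquad \ell\le(k\wedge m)^{-1/2}.
\end{equation}
Let $N_1=\#\{i:U_i<\alpha\}$, $N_2=\#\{i:U_i>1-\beta\}$, and
\begin{gather*}
\omega_1=\frac{|N_1-k|}{\sqrt k},\qquad \omega_2=\frac{|N_2-m|}{\sqrt m},\\
\theta_1=\frac{nU_{k+1:n}-k}{\sqrt k},\qquad \theta_2=\frac{nU_{n-m:n}-(n-m)}{\sqrt m}.
\end{gather*}

The first lemma is Lemma~2.1 of \cite{G16}, in a form that displays the signs of the remainders.

\begin{lemma}
\label{l1}
We have $Z=L-R_1+R_2$, where
\begin{equation}
\label{R}
\begin{split}
s\sqrt n\,R_1&=\sum_{i=1}^n(\xi_1-X_i)^+-\sum_{i\le k}(\xi_1-X_{i:n}),\\
s\sqrt n\,R_2&=\sum_{i=1}^n(X_i-\xi_2)^+-\sum_{i>n-m}(X_{i:n}-\xi_2).
\end{split}
\end{equation}
Moreover, $0\le R_j\le\omega_j|\Psi_j(\theta_j)|$ for $j=1,2$.
\end{lemma}

\noindent{\bf Proof.} The identity follows from $W_i=X_i-(X_i-\xi_2)^++(\xi_1-X_i)^+$ and $n\EE W_1=n\mu_n+k\xi_1+m\xi_2$. The first sum in the second line of \eqref{R} equals $\sum_{i>n-N_2}(X_{i:n}-\xi_2)$. Hence $s\sqrt nR_2$ is the sum of the $|N_2-m|$ terms $|X_{i:n}-\xi_2|$ with $n-(N_2\vee m)<i\le n-(N_2\wedge m)$. Each of them is at most $|X_{n-m:n}-\xi_2|=s\beta^{-1/2}|\Psi_2(\theta_2)|$. The case of $R_1$ is symmetric. \hfill$\square$

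\medskip
For $x\ge0$ and $\eta\ge0$ put $z=1+x$ and
\[
G_j=\bigl\{z\tau_j^2|\Psi_j(\theta_j)|\le\eta(\tau_j+|\theta_j|)\bigr\},\qquad j=1,2 .
\]

\begin{lemma}
\label{l2}
There is an absolute constant $c_0\in(0,1)$ such that, if $z^3\ell\le c_0$ and $\eta\le c_0$, then
\begin{align}
|\PP(L>x)-\bP(x)|&\le Cz^3\ell\,\bP(x),\label{lin}\\
\PP(Z>x)-\bP(x)&\le C(z^3\ell+\eta)\bP(x)+\PP(Z>x,\,G_2^c),\label{up}\\
\bP(x)-\PP(Z>x)&\le C(z^3\ell+\eta)\bP(x)+\PP(L>x,\,G_1^c).\label{low}
\end{align}
\end{lemma}

\noindent{\bf Proof.} \emph{The conjugate measure.} Let $M=\EE e^{xY_1}$ and $d\PP_x=M^{-n}e^{xL}d\PP$. Under $\PP_x$ the $U_i$ are i.i.d.\ with a nondecreasing density $f$. By \eqref{Yb}, $x|Y_i|\le c_0^{1/3}$. Taylor's formula and $n^{-1}\le\ell^2$ give
\begin{equation}
\label{tilt}
\begin{gathered}
n\log M=x^2/2+O(x^3\ell),\qquad \EE_xL=x+O(x^2\ell),\\
\Var_xL=1+O(x\ell),\qquad n\EE_x|Y_1-\EE_xY_1|^3=O(\ell).
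\end{gathered}
\end{equation}
For small $c_0$, the Berry--Esseen theorem yields $\sup_y|\PP_x(L-x\le y)-\Phi(y)|\le Cz^2\ell$. The function $e^{-xy}\mathbf 1\{y>0\}$ of $y$ has total variation at most $2$, so
\[
\PP(L>x)=M^ne^{-x^2}\EE_x\bigl[e^{-x(L-x)};L>x\bigr]
=e^{O(x^3\ell)}\bigl[\bP(x)+O(z^2\ell e^{-x^2/2})\bigr].
\]
Since $e^{-x^2/2}\le Cz\bP(x)$, this proves \eqref{lin}.

\emph{Reduction of \eqref{up} and \eqref{low}.} Let $D_j=\omega_j(\tau_j+|\theta_j|)/\tau_j^2$. By Lemma~\ref{l1}, $L-R_1\le Z\le L+R_2$, and $R_j\le\eta D_j/z$ on $G_j$. In view of \eqref{lin}, it suffices to show that
\begin{equation}
\label{conc}
\PP(|L-x|\le\eta D_j/z)\le C(\eta+z\ell)\bP(x),\qquad j=1,2 .
\end{equation}
Fix $j$ and drop it from $D_j,\tau_j,\omega_j,\theta_j$. If $j=1$, put $\kappa=k$ and $V_i=nU_i$. If $j=2$, put $\kappa=m$ and $V_i=n(1-U_i)$. Let $N(v)=\#\{i:V_i\le v\}$ and $\bar N(v)=\EE_xN(v)$, and let $V$ be the $(\kappa+1)$-th smallest $V_i$. Almost surely, $\omega\sqrt\kappa=|N(\kappa)-\kappa|$ and $|\theta|\sqrt\kappa=|V-\kappa|$. Denote the larger of these two quantities by $K$.

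\emph{A joint bound for $L$ and $K$.} Split the sample into two blocks, each of size at least $n/3$. By \eqref{tilt} and the Berry--Esseen theorem, the sum of the $Y_i$ over either block falls in a given interval of length $2w$ with $\PP_x$-probability at most $C(w+\ell)$. In particular, the same is true of $L$. If $|N(v)-\bar N(v)|\ge t/2$, the count in one of the blocks differs from its mean by at least $t/4$. Apply Bernstein's inequality to that block and, conditionally on it, the interval bound to the other block. This gives
\begin{equation}
\label{split}
\PP_x\bigl(|L-x|\le w,\ |N(v)-\bar N(v)|\ge t/2\bigr)\le C(w+\ell)\exp\Bigl(-\frac{ct^2}{\bar N(v)+t}\Bigr).
\end{equation}

On the set $\{V_1\le\kappa\}$ the density $f$ takes a constant value $f_j$, where $f_1=e^{-xa_1/\sqrt k}/M$ and $f_2=e^{xa_2/\sqrt m}/M$. As $f$ is monotone, $\bar N(v)/v$ lies between $f_j$ and $1$ for $0<v<n$. Since $x^3\le1/\ell\le\sqrt n$,
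\[
|f_j-1|\le C\bigl(xa_j/\sqrt\kappa+x^2/n\bigr)\le C_1\tau/\sqrt\kappa
\]
with an absolute $C_1$. Also $|f_j-1|\le1/4$ if $c_0$ is small. Let $t\ge t_1:=4C_1\tau\sqrt\kappa$. Then $|\bar N(v)-v|\le C_1\tau\sqrt\kappa+t/4\le t/2$ whenever $0<v<n$ and $v\le\kappa+t$.

If $K>t$, then $|N(v)-v|\ge t$ for some $v\in\{\kappa-t,\kappa,\kappa+t\}\cap(0,n)$. Indeed, $V>\kappa+t$ implies $N(\kappa+t)\le\kappa$, and $V<\kappa-t$ implies $N(\kappa-t)>\kappa$. Put $\chi(t)=t(t\wedge\kappa)/\kappa$. By \eqref{split},
\begin{equation}
\label{Kb}
\PP_x(|L-x|\le w,\ K>t)\le C(w+\ell)e^{-c\chi(t)},\qquad t\ge t_1 .
\end{equation}

\emph{Proof of \eqref{conc}.} Either $N(\kappa)\le\kappa$ or $V\le\kappa$, so $\omega\wedge|\theta|\le\sqrt\kappa$. It follows that
\[
D\le\psi(K),\qquad\text{where}\quad \psi(t)=\frac{t}{\tau\sqrt\kappa}+\frac{\chi(t)}{\tau^2}.
\]
The function $\psi$ is continuous and strictly increasing. It satisfies $\psi\le1+2\chi$ and $\psi(t_1)\le4C_1+16C_1^2$. For $y$ above an absolute constant we may therefore use \eqref{Kb} with $t=\psi^{-1}(y)$, and then $\chi(t)\ge y/4$. For smaller $y$ we use the interval bound for $L$. Thus, with an absolute $c_1>0$,
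\[
\PP_x(|L-x|\le w,\ D\ge y)\le C(w+\ell)e^{-c_1y},\qquad w,y\ge0 .
\]
On $\{|L-x|\le\eta i/z\}$ we have $d\PP/d\PP_x\le Ce^{-x^2/2+\eta i}$. Decomposing according to $i-1\le D<i$, we get
\[
\PP(|L-x|\le\eta D/z)\le Ce^{-x^2/2}\sum_{i\ge1}\Bigl(\frac{\eta i}z+\ell\Bigr)e^{(\eta-c_1)i}.
\]
This gives \eqref{conc} if $c_0\le c_1/2$. \hfill$\square$

\medskip
We shall use the inequality of \cite{Ha}: two events that are increasing in each of $U_1,\dots,U_n$ are nonnegatively correlated, while an increasing and a decreasing event are nonpositively correlated. The events $\{L>x\}$ and $\{T_n>x\}$ are increasing.

The counterexamples come from the classical gliding hump construction. Call a quantile function \emph{simple} if it is nonconstant and takes finitely many values. An \emph{$\eps$-step} is a function $g=d\,\mathbf 1_{(1-\pi,1)}$ or $g=-d\,\mathbf 1_{(0,\pi]}$ with $d>0$, $0<\pi\le\eps$ and $\|g\|_p=d\pi^{1/p}\le\eps$. Let $S_n$ be either $Z_n$ or $Z_n^*$, and write $S_n(Q)$ to show its dependence on $Q$.

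\begin{lemma}
\label{l3}
Let $\alpha_n\vee\beta_n\to0$. Suppose that for every simple $Q$ and every $\eps\in(0,1)$ there are arbitrarily large $n$ for which some $\eps$-step $g$ and some $x\in[0,x_n]$ satisfy
\begin{equation}
\label{fail}
\PP(S_n(Q+g)>x)>2\bP(x)\qquad\text{or}\qquad \PP(S_n(Q+g)\ge x)<\tfrac12\bP(x).
\end{equation}
Then \eqref{md} fails for some $F\in\Fp$.
\end{lemma}

\noindent{\bf Proof.} Fix $n$. Let $h$ be a nondecreasing function that vanishes on $(\delta,1-\delta]$ and has $\|h\|_p\le2\delta$. As $\delta\to0$, adding $h$ to $Q+g$ leaves $T_n$ unchanged with probability tending to one. It eventually leaves $\mu_n$ and $\siw$ unchanged, and it changes $\EE X_1$ and $\sigma$ by at most $2\delta$. By the portmanteau theorem, each inequality in \eqref{fail} survives the addition of any such $h$ once $\delta$ is small enough.

Start from a simple $Q_0$. Choose inductively $\eps_i$-steps $g_i$ and integers $n_i\uparrow\infty$ so that $Q_i=Q_{i-1}+g_i$ satisfies \eqref{fail} at $n_i$. At each stage take $\eps_{i+1}\le\eps_i/2$ small enough to serve as $\delta$ above. Then $Q_0+\sum_ig_i$ is the quantile function of some $F\in\Fp$, and it satisfies \eqref{fail} at every $n_i$. \hfill$\square$

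\section{Proofs}
\label{proofs}

Constants may now depend on $p$, $F$ and the given sequences, but not on $n$, which is always taken sufficiently large. Put
\[
\rho=(\alpha\vee\beta)^{1/2-1/p},\qquad r=m+1\ge2,\qquad \Lambda=\Lambda_n(r).
\]
Since $1+(\log n)/r\le\log n$,
\begin{equation}
\label{Lam}
(p-2)\log(n/r)+p\log\log n\le\Lambda\le C\log n .
\end{equation}
For $x\ge1$ define
\[
H=\log\bigl(rn^{p/2-1}x^{-p}\bigr),\qquad y_*=\frac{x}{1+r/\log n}.
\]
A direct calculation shows that
\begin{equation}
\label{id}
H+p\log(xy_*)=\log\bigl(rn^{p/2-1}y_*^p\bigr)=\frac\Lambda2+\frac p2\log\frac{x^2}{r\log n}.
\end{equation}
We also use repeatedly that, for $F\in\Fp$,
\begin{equation}
\label{Qb}
|Q(u)|+|Q(1-u)|=o(u^{-1/p}),\qquad u\to0 .
\end{equation}

\medskip
\noindent{\bf Proof of Theorem~\ref{t1}: sufficiency.}
It is enough to treat the range $0\le x\le x_n$. Indeed, by \eqref{Lam}, constant sequences $x_n$ satisfy the conditions for both tails. The result for nonnegative $x$ therefore implies that $Z$ is asymptotically standard normal, and this covers $-A\le x\le0$.

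Take any sequence $x=x(n)\in[0,x_n]$. By passing to subsequences, we may assume that $x$ is bounded or tends to infinity. Since $Z$ is translation invariant, we may also assume that $Q(1/2)=0$. Note that $s\to\sigma>0$, and that $z\rho=O(1)$ by \eqref{C2}.

\smallskip
\emph{Step 1. Lemma~\ref{l2} applies.} By \eqref{Qb}, $a_j=o(\rho)$, so $\tau_j\to1$. If $p\ge3$, then $z^3\ell\to0$ by \eqref{C1}. If $p<3$, put $\gamma=\alpha\wedge\beta$. Then
\[
\EE|W_1|^3\le\EE|W_1|^p\,(|\xi_1|\vee|\xi_2|)^{3-p}=o(\gamma^{1-3/p}),
\]
so that $z^3\ell=o\bigl((z\gamma^{1/2-1/p})^3(n\gamma)^{-1/2}\bigr)=o(1)$ again. Fix $\eta\in(0,c_0]$; constants below may depend on $\eta$. As $\eta$ can be taken arbitrarily small, it suffices to prove that the last terms in \eqref{up} and \eqref{low} are $o(\bP(x))$.

\smallskip
\emph{Step 2. The events $G_j^c$.} Put
\[
\zeta_i=\frac{(X_i-\xi_2)^+}{s\sqrt n},\qquad y_0=\frac{\eta}{4z},
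\]
and let $\zeta^*$ be the $r$-th largest of the $\zeta_i$. If $1/2\le U_{n-m:n}\le1-\beta/2$, then $z|\Psi_2(\theta_2)|\le z\sqrt\beta\,Q(1-\beta/2)/s=o(1)$, so $G_2$ occurs. If $U_{n-m:n}>1-\beta/2$ and $\zeta^*\le y_0$, then
\[
z\tau_2^2|\Psi_2(\theta_2)|\le2z\sqrt m\,\zeta^*\le\eta\sqrt m/2<\eta\theta_2,
\]
and $G_2$ occurs again. Using the same argument at the lower end, we obtain
\[
G_2^c\subset\{U_{n-m:n}<1/2\}\cup\{\zeta^*>y_0\},\qquad
G_1^c\subset\{U_{k+1:n}>1/2\}\cup E,
\]
where $E=\{\xi_1-X_{k+1:n}>y_0s\sqrt n\}$. The first event in each union has probability at most $e^{-cn}=o(\bP(x))$.

By Markov's inequality,
\begin{equation}
\label{tail}
n\PP(\zeta_1>y)\le\eps_nn^{1-p/2}y^{-p}\quad(y>0),\qquad
\eps_n:=s^{-p}\int_{1-\beta}^1Q^p(u)\,du\to0 .
\end{equation}
Since $z^pn^{1-p/2}\le(z\rho)^p=O(1)$, we have $\PP(\zeta^*>y_0)\to0$. In the same way $\PP(E)\to0$. The event $E$ is decreasing, so Harris' inequality and \eqref{lin} give $\PP(L>x,E)\le\PP(L>x)\PP(E)=o(\bP(x))$. This settles the last term of \eqref{low}, and also that of \eqref{up} when $x$ is bounded. It remains to show that, when $x\to\infty$,
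\begin{equation}
\label{goal}
\PP(Z>x,\ \zeta^*>y_0)=o(b),\qquad b:=x^{-1}e^{-x^2/2}.
\end{equation}

\smallskip
\emph{Step 3. A union bound.} Condition \eqref{C3} holds with $x$ in place of $x_n$. Hence $x^2\le Cr\log n$, which gives $e^H\ge c(n/r)^{p/2-1}(\log n)^{-p/2}$. Condition \eqref{C2} gives $e^H\ge cr$. Using the first bound for $r\le\sqrt n$ and the second for $r>\sqrt n$, we find that
\begin{equation}
\label{H}
H\ge c\log n .
\end{equation}
By \eqref{tail} and $\binom nr\le(en/r)^r$,
\begin{equation}
\label{Pi}
\PP(\zeta^*>y)\le\Pi(y):=\binom nr\PP(\zeta_1>y)^r\le\bigl(e\eps_ne^{-H}(xy)^{-p}\bigr)^r .
\end{equation}
Note that $xy_0\ge\eta/8$. If $x^2/2+\log x\le rH$, then $\Pi(y_0)\le(C\eps_n)^rb=o(b)$, and \eqref{goal} follows.

We may therefore assume the opposite inequality, which by \eqref{H} implies $x^2\ge cr\log n$. Now \eqref{C3} and \eqref{id} give $x^2/2+\log x\le r[H+p\log(xy_*)+C]$. Consequently
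\begin{equation}
\label{Pi2}
\Pi(y)\le\bigl(C\eps_n(y_*/y)^p\bigr)^r\,b,\qquad y>0 .
\end{equation}
In particular $\PP(\zeta^*>y_*/8)=o(b)$. It remains to sum the probabilities
\[
P(y)=\PP(Z>x,\ y<\zeta^*\le2y)
\]
over $y=2^iy_0\le y_*/8$, $i\ge0$.

\smallskip
\emph{Step 4. Intermediate values of $\zeta^*$.} We use a truncation in the manner of \cite{FN}. Let $I$ be the set of indices of the $r$ largest $U_i$. If $y<\zeta^*\le2y$, then $\zeta_i>y$ for $i\in I$, $\zeta_i\le2y$ for $i\notin I$, and \eqref{R} gives $R_2=\zeta^*+\sum_{i\notin I}\zeta_i$. Since $|Y_i|\le1/x$,
\[
Z\le L+R_2\le\frac rx+2y+\sum_{i\notin I}\bigl(Y_i+(\zeta_i\wedge2y)\bigr).
\]
Let $h=x\wedge(H/(2y))$. We have $n\PP(\zeta_1>0)\le m$, and $n\PP(\zeta_1>1/x)\le\eps_nre^{-H}$ by \eqref{tail}. Since also $h^3\ell\le1$,
\begin{align*}
\EE e^{h(Y_1+(\zeta_1\wedge2y))}
&\le\EE e^{hY_1}+e\bigl[e\,\PP(\zeta_1>0)+e^H\PP(\zeta_1>1/x)\bigr]\\
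&\le1+\frac{h^2/2+Cr}{n}.
\end{align*}
Sum over the possible sets $I$. For each fixed set, the variables inside and outside it are independent, so Markov's inequality gives
\begin{equation}
\label{Py}
P(y)\le\Pi(y)\exp\bigl(-hx+h^2/2+2hy+Cr\bigr).
\end{equation}

Suppose first that $2xy\le H$, so that $h=x$. By \eqref{Pi} and \eqref{Py},
\[
P(y)\le2^{-i}(C\eps_n)^r\,xe^{-(r-1)H}\,b .
\]
Here $xe^{-(r-1)H}\le C\sqrt{r\log n}\;n^{-c(r-1)}\to0$, because $r\ge2$. These terms add up to $o(b)$.

Suppose next that $2xy>H$, and put $t=y_*/y\ge8$. Since $h<x$ and $y\le x/8$, we get from \eqref{H} that
\[
hx-\frac{h^2}2-2hy\ge\frac{hx}4=\frac{tH}8\Bigl(1+\frac r{\log n}\Bigr)\ge ctr .
\]
By \eqref{Pi2} and \eqref{Py}, $P(y)\le(C\eps_nt^pe^{-ct})^rb$. The values of $t$ form a geometric progression with ratio $2$, so these terms add up to at most $(C\eps_n)^rb=o(b)$. This proves \eqref{goal}. \hfill$\square$

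\medskip
\noindent{\bf Proof of Theorem~\ref{t1}: necessity.}
Assume that $S_n$ satisfies \eqref{md} for every $F\in\Fp$. With Theorem~\ref{t2} in mind, we derive \eqref{C1} and \eqref{C3} for both $S_n=Z_n$ and $S_n=Z_n^*$. We then derive \eqref{C2} for $S_n=Z_n$.

\smallskip
\emph{Condition \eqref{C1}.} Let $\PP(X_1=1)=1/3=1-\PP(X_1=0)$. Then $W_i=X_i$, and outside an event of probability at most $e^{-cn}$ we have $S_n=L-\nu_n$ with nonrandom $\nu_n$. Relation \eqref{md} at $x=0$ forces $\nu_n\to0$. Let $\lambda\ne0$ be the skewness of $X_1$. Cram\'er's theorem \citep[Chapter~VIII]{Pe} states that
\[
\PP(L>y)=\bP(y)\exp\bigl(\lambda y^3/(6\sqrt n)\bigr)(1+o(1)),\qquad 0\le y=O(n^{1/6}).
\]
Suppose that $x_n\ge cn^{1/6}$ along a subsequence. Taking $x=tn^{1/6}$ in \eqref{md}, we get $n^{1/6}\nu_n\to\lambda t^2/6$ along it for every $t\in(0,c]$. This is impossible.

\smallskip
For the other two conditions we use Lemma~\ref{l3}. Fix a simple $Q$ and $\eps\in(0,1)$. Let $s_0$ be the standard deviation of $Q(U_1)$, and put $S^0=S_n(Q)$. For large $n$ Winsorization does not change $Q$, and by assumption $S^0$ satisfies \eqref{md}. If $s_1$ denotes the scale parameter of $S_n(Q+g)$, then
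\begin{equation}
\label{pert}
s_1S_n(Q+g)=s_0S^0+\Gamma,\qquad
\Gamma=\frac1{\sqrt n}\sum_{i=k+1}^{n-m}g(U_{i:n})-\sqrt n\int g(u)\,du .
\end{equation}
The integral is over $(\alpha,1-\beta)$ for $Z_n$ and over $(0,1)$ for $Z_n^*$. For an $\eps$-step, $s_1\le s_0+\|g\|_2\le s_0+1$.

\smallskip
\emph{Condition \eqref{C3}.} Suppose that the expression in brackets in \eqref{C3} tends to infinity along a subsequence. Let $B>0$ be a constant, to be chosen later. Along the subsequence there is $x\in[1,x_n]$ with
\[
x^2/2+\log x=r(\Lambda/2+B).
\]
By \eqref{Lam} and \eqref{C1}, $r\le2x^2=o(n^{1/3})$. Hence $\Lambda/\log n$ and $x^2/(r\log n)$ eventually lie between positive constants that depend only on $p$. Put
\[
J=1+\lfloor r/\log n\rfloor,\qquad d=2(s_0+1)x\sqrt n/J,\qquad \pi=(\eps/d)^p,\qquad g=d\,\mathbf 1_{(1-\pi,1)} .
\]
Since $y_*\le x/J\le2y_*$, identity \eqref{id} gives
\begin{equation}
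\label{npi}
\log\frac r{n\pi}=\frac\Lambda2+O(1).
\end{equation}
Here and in the next display the constants do not depend on $B$. In particular $n\pi=o(J)$, and $g$ is an $\eps$-step. Let $N=\#\{i:U_i>1-\pi\}$. As $m+J\le r(1+1/\log n)$, \eqref{npi} and \eqref{Lam} give
\[
\PP(N\ge m+J)\ge\Bigl(\frac{n\pi}{m+J}\Bigr)^{m+J}(1-\pi)^n\ge e^{-r(\Lambda/2+C)}\ge e^{(B-C)r}\,\bP(x).
\]
On $\{N\ge m+J\}$ we have $\Gamma\ge d(J-n\pi)/\sqrt n\ge s_1x$. By \eqref{pert} and Harris' inequality,
\[
\PP(S_n(Q+g)>x)\ge\PP(S^0>0)\,\PP(N\ge m+J)\ge\tfrac13e^{(B-C)r}\,\bP(x).
\]
For large $B$ this gives \eqref{fail}, and Lemma~\ref{l3} yields a contradiction.

\smallskip
\emph{Condition \eqref{C2}.} Now $S_n=Z_n$. We use the inequality $-(\log\bP)'(y)\ge y$.

Suppose first that $x_n\beta^{1/2-1/p}\to\infty$ along a subsequence. Take $\pi=\beta-n^{-2}$, $d=\eps\beta^{-1/p}$ and $g=d\,\mathbf 1_{(1-\pi,1)}$. Then $s_1=s_0$, and the integral in \eqref{pert} vanishes. With $N=\#\{i:U_i>1-\pi\}$ we have $\PP(N\ge m+\sqrt m)\ge c$. This follows from the central limit theorem along subsequences with $m\to\infty$, and from the Poisson limit theorem along those with $m$ constant. On this event $\Gamma/s_0\ge\delta:=\eps\beta^{1/2-1/p}/s_0$. Here $\delta\to0$ and $x_n\delta\to\infty$. By Harris' inequality,
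\[
\frac{\PP(Z_n(Q+g)>x_n)}{\bP(x_n)}\ge c\,\frac{\PP(S^0>x_n-\delta)}{\bP(x_n)}\to\infty .
\]

Suppose next that $x_n\alpha^{1/2-1/p}\to\infty$ along a subsequence. Take $\pi=\alpha+n^{-2}$, $d=\eps\pi^{-1/p}$ and $g=-d\,\mathbf 1_{(0,\pi]}$. Then $\Gamma\le dn^{-3/2}\le1/n$. Winsorization does not change $Q+g$, and both $Q$ and $g$ are nondecreasing, so $s_1^2\ge s_0^2+d^2\pi(1-\pi)$. Let $x=x_n/2$. By \eqref{pert}, $Z_n(Q+g)\ge x$ implies $S^0>x+\delta$, where now $\delta=cx\alpha^{1-2/p}$ with a small $c$. Since $x+\delta\le x_n$ and $x\delta\to\infty$, we get $\PP(Z_n(Q+g)\ge x)=o(\bP(x))$.

In both cases \eqref{fail} holds, and Lemma~\ref{l3} yields a contradiction. \hfill$\square$

\medskip
\noindent{\bf Proof of Theorem~\ref{t2}.}
(i) We shall show that
\begin{equation}
\label{mom}
s^2-\sigma^2=o(\rho^2),\qquad \EE R_j^2=o(\rho^2),\qquad \Cov(L,R_j)=o(\rho^2).
\end{equation}
By Lemma~\ref{l1} these bounds give $\EE Z=o(\rho)$ and $\Var Z=1+o(\rho^2)$. Since $\rho=O(1/x_n)$, each replacement then moves the threshold $x$ by $o(1/x_n)$, uniformly in $-A\le x\le x_n$. Such a shift changes $\bP(x)$ by a factor $1+o(1)$. Conditions \eqref{C1}--\eqref{C3} remain true for $x_n+1/x_n$, so (i) follows from Theorem~\ref{t1}.

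The variables $X_1$ and $W_1$ agree outside an event of probability $\alpha+\beta$, and the integrals of $|X_1|^p$ and $|W_1|^p$ over this event tend to zero. H\"older's inequality gives the first bound in \eqref{mom}.

For the other two bounds we take $j=2$, the case $j=1$ being symmetric. Let $U'$ be the $m$-th largest of $U_2,\dots,U_n$, and let $X'=Q(U')$. The variables $1-U_{n-m:n}$ and $1-U'$ have beta distributions with parameters $(m+1,n-m)$ and $(m,n-m)$. Since $4/p<2\le m+1$ and $2/p<1\le m$, the formula for beta moments gives
\[
\EE(1-U_{n-m:n})^{-4/p}=O(\beta^{-4/p}),\qquad \EE(1-U')^{-2/p}=O(\beta^{-2/p}).
\]
It also shows that the same negative moments of $U_{n-m:n}$ and $U'$ are bounded, and that $\|1-U'\|_2=O(\beta)$. By \eqref{Qb}, $|Q(u)|\le\eps(u^{-1/p}+(1-u)^{-1/p})+C_\eps$ for every $\eps>0$. Hence
\[
\|X_{n-m:n}-\xi_2\|_4+\|X'-\xi_2\|_2=o(\beta^{-1/p}).
\]
As $\|\omega_2\|_4=O(1)$, Lemma~\ref{l1} yields $\|R_2\|_2=o(\rho)$.

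Define $R_2'$ as in \eqref{R}, but from $X_2,\dots,X_n$ and their $m$ largest values. Then $R_2'$ is independent of $Y_1$, and
\[
s\sqrt n\,(R_2-R_2')=(X_1-\xi_2)^+-(X_1-X')^+ .
\]
The right side is at most $|X'-\xi_2|$ in absolute value, and it vanishes unless $U_1>(1-\beta)\wedge U'$. Applying H\"older's inequality conditionally on $U'$, and then the Cauchy--Schwarz inequality, we get
\begin{align*}
|\Cov(L,R_2)|&=n\bigl|\EE Y_1(R_2-R_2')\bigr|\\
&\le C\,\EE\bigl[|X'-\xi_2|\,(\beta\vee(1-U'))^{1-1/p}\bigr]=o(\beta^{1-2/p}).
\end{align*}
This proves \eqref{mom}.

(ii) Write $Z_n^*=\widetilde Z-\nu_n$, where
\[
\widetilde Z=\frac{\sqrt n\,(T_n-\mu_n)}{\sigma},\qquad
\nu_n=\frac{\sqrt n}{\sigma}\Bigl(\int_0^\alpha+\int_{1-\beta}^1\Bigr)Q(u)\,du .
\]
Put $w_n=\sqrt n\,(\alpha\vee\beta)^{1-1/p}=\rho\sqrt{k\vee m}$. Then \eqref{C4} implies \eqref{C2}, and $\nu_n=o(w_n)$ by \eqref{Qb}. Under \eqref{C4} we thus have $\nu_n=o(1/x_n)$, and sufficiency follows as in (i).

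Conversely, let $Z_n^*$ satisfy \eqref{md} for every $F\in\Fp$. We have already derived \eqref{C1} and \eqref{C3}. The sequence $x_n'=x_n\wedge\rho^{-1}\ge1$ therefore satisfies \eqref{C1}--\eqref{C3}. By (i), $\widetilde Z$ has a normal right tail up to $x_n'$, and it is asymptotically standard normal. Relation \eqref{md} for $Z_n^*$ at $x=0$ gives $\nu_n\to0$. At $x=x_n'/2$ it gives $\bP(x_n'/2+\nu_n)\sim\bP(x_n'/2)$. Hence $x_n'\nu_n\to0$ for every $F\in\Fp$.

It follows that $x_n'w_n=O(1)$. Indeed, suppose that $x_n'\sqrt n\,\beta_n^{1-1/p}\ge4^i$ at $n=n_i\uparrow\infty$. The quantile function
\[
Q=\sum_i2^{-i}\beta_{n_i}^{-1/p}\,\mathbf 1_{(1-\beta_{n_i},1)}
\]
belongs to $L^p$, and it has $\sigma x_n'\nu_n\ge2^i$ at $n=n_i$, a contradiction. The case of $\alpha_n$ is symmetric.

Finally, suppose that $x_n>1/\rho$ along a subsequence. Along it, $\sqrt{k\vee m}=x_n'w_n=O(1)$, and so $x_n\ge cn^{1/2-1/p}$. But \eqref{C3} with bounded $m$ gives $x_n^2=O(\log n)$. Thus $x_n'=x_n$ for large $n$, and \eqref{C4} holds. \hfill$\square$

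\medskip
\noindent{\bf Proof of Corollary~\ref{c1}.}
Let $x_n=c\sqrt{\log n}$, with $c$ as in the corollary. Condition \eqref{C1} holds, and \eqref{C2} is the stated bound on $\alpha_n\vee\beta_n$. If $r>\log n$, the expression in brackets in \eqref{C3} is bounded above. If $c^2/(p-2)\le r\le\log n$, the same is true, because $\Lambda\ge(p-2)\log n+2\log\log n$ by \eqref{Lam}. If $r<c^2/(p-2)$ infinitely often, then $r$ takes one such value along a subsequence. There $\Lambda\sim(p-2)\log n$, and \eqref{C3} fails. Now apply Theorem~\ref{t1} to both tails. \hfill$\square$

\medskip
\noindent{\bf Proof of Corollary~\ref{c2}.}
Condition \eqref{C3} implies $m\ge cx_n^2/\log n$. Inserting this into \eqref{C2} gives $x_n=O((n\log n)^{(p-2)/(4p-4)})$, which together with \eqref{C1} is equivalent to \eqref{best}. Inserting it into \eqref{C4} gives \eqref{best2}.

Conversely, each of \eqref{best} and \eqref{best2} implies \eqref{C1}. For the stated choice of $k=m$ we have $r\le n^{1/3}$, and so
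\[
(x_n^2+2\log x_n)/r\le\tfrac23(p-2)\log n\le\Lambda .
\]
Thus \eqref{C3} holds. Moreover $m\le C\max(1,x_n^2/\log n)$. With $x_n^2/\log n$ in place of $k=m$, conditions \eqref{C2} and \eqref{C4} follow from \eqref{best} and \eqref{best2} respectively. With $1$ in place of $k=m$, both read $x_n=O(n^{(p-2)/(2p)})$, which is weaker. \hfill$\square$

\medskip
\noindent{\bf Proof of Theorem~\ref{t3}.}
Apply Lemma~\ref{l2} with $\eta=\Delta_n(x,t_0)$. Then $G_j^c\subset\{|\theta_j|>t_0\}$. In the notation of the proof of that lemma, put $t=t_0\sqrt\kappa\le\kappa$. The Chernoff and Bernstein bounds for the binomial law give
\[
\PP(V>\kappa+t)\le e^{-t^2/(2(\kappa+t))}\le e^{-t_0^2/4},\qquad
\PP(V<\kappa-t)\le e^{-t^2/(2\kappa)}=e^{-t_0^2/2}.
\]
Hence $\PP(G_j^c)\le2e^{-t_0^2/4}$, and the theorem follows from \eqref{up} and \eqref{low}. \hfill$\square$

\medskip
\noindent{\bf Proof of Corollary~\ref{c3}.}
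(i) Near $0$ the derivative of $\log(1+|Q(u)|)$ is $O(1/u)$. Hence $Q'(u)\le C(1+|\xi_1|)/\alpha$ almost everywhere on $[\alpha/2,3\alpha/2]$. Since $F$ is nondegenerate, $\liminf s>0$. Also $s^2=\frac12\EE(W_1-W_2)^2\ge\frac\alpha2(Q(1/2)-\xi_1)^2$. Therefore $\sqrt\alpha\,(1+|\xi_1|)\le Cs$, and $|\Psi_1(t)|\le C|t|/\sqrt k$ for $|t|\le\sqrt k/2$. The function $\Psi_2$ is treated in the same way.

Take $t_0=\sqrt{\kappa_n}/2$ in Theorem~\ref{t3}. By \eqref{Yb} and $\tau_j\le z$, we have $\delta\le Cz^3\kappa_n^{-1/2}$. This is at most $c_0$ for $x\le c\kappa_n^{1/6}$ with a small $c$, and in this range $e^{-\kappa_n/16}=O(\kappa_n^{-1/2}\bP(x))$.

(ii) The $W_i$ are uniformly bounded, so $\ell=O(n^{-1/2})$. Take $t_0=2x_n$. Uniformly in $0\le x\le x_n$ we have $z^3\ell\to0$,
\[
\Delta_n(x,t_0)\le z^2\max_{j}\sup_{|t|\le t_0}|\Psi_j(t)|\to0,
\]
and $e^{-t_0^2/4}=e^{-x_n^2}=o(\bP(x))$. Theorem~\ref{t3} gives the assertion for both tails on $[0,x_n]$, and hence also on $[-A,0]$. \hfill$\square$

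\end{document}
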